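# Counting Degrees of Freedom: Decomposed Feedback in Noncoherent MIMO Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wireless receiver must learn a changing channel while it decodes. For stationary Gaussian fading of bandwidth $\mu$, the high-power growth rate of capacity, called the pre-log, has been known since 2005 when there is one receive antenna. We study $M$ transmit and $N$ receive antennas by borrowing the idea of *decomposed feedback* from Gaussian process (GP) bandits. Observing the components of a weighted sum of GPs on one residue class of times acts like narrowing their bandwidth, and this yields a new entropy inequality. For $\mu\le 1/(MN)$, we prove that the pre-log is $N(1-N\mu)$ if $N\le M$, and $M$ if $N>M$. For all bandwidths, we determine the pre-log exactly when $M\le2$, and to within less than one in general.

**Keywords:** Decomposed feedback · Information gain · Noncoherent capacity

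## 1 Introduction

Communication over an unknown channel involves two competing tasks, *learning* and *transmitting*. More transmit antennas allow more data streams, but they also create more coefficients to learn. Block-fading models make this trade-off tractable by redrawing the channel at fixed intervals [12]. Stationary models describe motion more faithfully: each coefficient is a GP whose spectrum occupies a fraction $\mu$ of the frequencies.

For the stationary model with one antenna at each end, Lapidoth [5] proved that capacity grows like $(1-\mu)\log\mathrm{SNR}$. Koch and Lapidoth [3] extended this to several transmit antennas. With several receive antennas the pre-log has, to our knowledge, remained open; see [1]. The best bounds known to us are
$$\max_{m\le\min(M,N)}m(1-m\mu)\ \le\ \text{pre-log}\ \le\ \min\{M,\ N(1-\mu)\}.\tag{1}$$
The lower bound uses pilot symbols [1, 2]. The upper bound combines [3] with the capacity of a known channel. The two differ already for $1\times2$ and $2\times2$ systems.

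In this paper, we approach the problem through the work of Wang, Wilder, Suen, Dilkina and Tambe [10]. They consider sums of independent GPs with known weights, and show that observing the components leaves less posterior variance than observing the sum. Each receive antenna sees such a sum, with the transmitted symbols as weights. Our main step is to build a second, auxiliary sum whose weights are the *received* symbols, and to apply their comparison to it.

Our first contribution is a bound on the entropy of an arbitrary vector sequence by the information gain of this auxiliary problem. The second is an input distribution that outperforms the pilot bound. Third, we prove a converse that is within one of this new rate for all parameters, and matches it for $M\le2$. Finally, we determine the pre-log for every antenna configuration when $\mu\le1/(MN)$.

### 1.1 Additional Related Works

The closest results concern correlated block fading. Morgenshtern et al. [7] and Koliander et al. [4] found that extra receive antennas can raise the pre-log in that model. Our lower bound uses their method of estimating entropy through a Jacobian, including the use of Bézout's theorem in [4]. Their block length stays fixed as power grows. Here the length tends to infinity first, so every estimate must be uniform per symbol.

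Bounding capacity through an auxiliary output density is standard [6]. Our last argument uses relations among the outputs of different antennas, as in blind channel identification [11].

## 2 Preliminaries

### 2.1 Noisy Fading Channel

The channel is
$$Y_t=\sqrt\rho\,H_tx_t+Z_t\in\mathbb C^N,\qquad x_t\in\mathbb C^M,\quad\|x_t\|\le1 .$$
The noise vectors $Z_t$ are independent standard complex Gaussians. The entries of $H_t$ are independent, stationary, circularly symmetric GPs of unit variance. Their common spectral density $f$ on $\mathbb R/\mathbb Z$ is positive almost everywhere on an arc of length $\mu\in(0,1)$ and vanishes elsewhere. By modulating the output, we take this arc to be $[0,\mu]$.

Input, fading and noise are independent, and neither terminal observes $H$. The capacity is
$$\mathcal C(\rho)=\lim_{n\to\infty}\tfrac1n\sup I(X_1^n;Y_1^n).$$
The limit exists by superadditivity, so we may let $n$ run through the factorials.

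### 2.2 Periodic Gaussian Processes

For $t\in\mathbb Z_n$, put $z_t=e^{2\pi it/n}$ and $e_a(t)=n^{-1/2}z_t^a$. Let $\mathcal P_k=\mathrm{span}(e_0,\dots,e_{k-1})$, with orthogonal projection $P_k$. Define
$$f_a=n\int_{a/n}^{(a+1)/n}f,\qquad p=\lceil\mu n\rceil,\qquad K=\sum_{a<p}f_ae_ae_a^* .$$

**Proposition 1.** *Replacing the covariance of each fading coefficient over $n$ times by $K$ does not change $\mathcal C(\rho)$.*

We work with this periodic channel from now on. We write $u\lesssim v$ if, for every $\varepsilon>0$, there are $C$ and $n_0$ such that
$$u\le v+\varepsilon n\log\rho+Cn$$
for all $\rho\ge2$, all factorials $n\ge n_0$, and all inputs. Differential entropy is denoted by $\mathsf h$. All proofs are in the Appendix.

## 3 Decomposition

### 3.1 Aggregated and Decomposed Feedback

Fix weights $g_t\in\mathbb C^J$ and a bandwidth $k\le n$. Let $b$ be a standard Gaussian element of $\mathcal P_k^J$, so that its components are independent GPs with kernel $P_k$.

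**Definition 1 (Aggregated Feedback).** *Aggregated feedback on $A\subseteq\mathbb Z_n$ consists of $g_t^\top b(t)+\xi_t$ for $t\in A$, where the $\xi_t$ are independent standard complex Gaussians.*

**Definition 2 (Decomposed Feedback).** *Decomposed feedback on $A$ consists of the vectors $b(t)$ for $t\in A$.*

We use the comparison of [10, Theorem 1] in the following matrix form.

**Lemma 1.** *Replacing aggregated feedback by decomposed feedback at some times can only decrease the posterior covariance of $b$.*

### 3.2 Information Gain

After aggregated feedback on $A$, the posterior precision of $b$ is the restriction to $\mathcal P_k^J$ of the form
$$Q_A(b)=\sum_t\|b(t)\|^2+\sum_{t\in A}|g_t^\top b(t)|^2 .$$
The information gain [9] is $\gamma_g(A,k)=\log\det(Q_A|_{\mathcal P_k^J})$. We omit $A$ when $A=\mathbb Z_n$. If $D_j$ is the diagonal matrix of the $j$th weights, then
$$\gamma_g(k)=\log\det\Big(I+\sum_jD_jP_kD_j^*\Big).\tag{2}$$

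**Lemma 2.**

1. *For $t\notin A$, we have $\gamma_g(A\cup\{t\},k)-\gamma_g(A,k)=\log(1+g_t^\top\Sigma\bar g_t)$, where $\Sigma$ is the posterior covariance of $b(t)$ given aggregated feedback on $A$.*
2. *The increments $\gamma_g(A,k+1)-\gamma_g(A,k)$ are nonnegative and nonincreasing in $k$. They do not decrease when the form $Q_A$ increases.*
3. *We have $\gamma_g(0)=0$, $\ \gamma_g(1)\le J\log(1+\frac1n\sum_t\|g_t\|^2)$, and $\gamma_g(n)=\sum_t\log(1+\|g_t\|^2)$.*

## 4 Problem Statement

Let $\underline\Pi$ and $\overline\Pi$ be the lower and upper limits of $\mathcal C(\rho)/\log\rho$ as $\rho\to\infty$. When they agree, their value $\Pi$ is the pre-log.

Since $I(X;Y)=\mathsf h(Y)-\mathsf h(Y|X)$, there are two quantities to estimate. The second is the cost of learning the channel. It is controlled by the information gain with the inputs as weights, which we write as $w_x(k)=\gamma_{\sqrt\rho x}(k)$.

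**Proposition 2.** *Every input satisfies $N\,\mathbb Ew_X(p)\lesssim\mathsf h(Y|X)$. If only $m$ transmit antennas are used, then also $\mathsf h(Y|X)\lesssim Nm\mu n\log\rho$.*

A structured input can make this cost small. For a converse, we must show that such an input also lowers $\mathsf h(Y)$.

## 5 Decomposed Entropy Bound

Let $n=Lq$ with $L\ge2$, and let $R_1,\dots,R_L$ be the residue classes modulo $L$. We bound $\mathsf h(Y)$ by the logarithmic loss of the following predictor.

> **Algorithm 1: Output Prediction by GP Regression** ($N\ge2$)
>
> **Input:** integers $1\le s\le\ell$. Set $L=N\ell^2$.
>
> **For** $a=1,\dots,L$, and for $t\in R_a$ in increasing order:
> 1. Take $J=N$ and bandwidth $k=(\lceil a/N\rceil+s)q$.
> 2. Compute the posterior covariance $\Sigma_t$ of $b(t)$ under aggregated feedback at all previously visited times $t'$, with weights $g_{t'}=Y_{t'}$.
> 3. Predict $Y_t$ with the density $c\,\det\Sigma_t\,(1+y^\top\Sigma_t\bar y)^{-N-1/L}$.

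The normalizing constant $c$ depends only on $N$ and $L$. A posterior covariance does not depend on the feedback values, so $b$ is never sampled.

Lemma 2 accounts for the last factor of the density. Decomposed feedback accounts for the determinant.

**Proposition 3.** *Let $R$ be a residue class disjoint from $A$, and let $q\le k\le n$. For $t\in R$, let $\Sigma_t$ be the posterior covariance of $b(t)$ under aggregated feedback on $A$ and on the earlier times of $R$. For arbitrary weights,*
$$-\sum_{t\in R}\log\det\Sigma_t\le\gamma_g(A,k)-\gamma_g(A,k-q)+(J+2)n\log L .$$

The reason is that once $b$ is known on $R$, the remaining uncertainty is divisible by a polynomial of degree $q$. It therefore behaves like a GP of bandwidth $k-q$. The losses of Algorithm 1 then nearly telescope.

**Theorem 1.** *Let $N\ell^2$ divide $n$. Let $Y=(Y_t)_{t\in\mathbb Z_n}$ be any random sequence in $\mathbb C^N$ with finite entropy and $\mathbb E\|Y_t\|^2\le P$. Then*
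$$\mathsf h(Y)\le N\,\mathbb E\gamma_Y(n/N)+\frac{2N+1}{\ell}\,n\log(1+P)+C_{N,\ell}\,n .$$

For the channel we may take $P=N(1+\rho)$. Together with Proposition 2, this gives
$$I(X;Y)\lesssim N\,\mathbb E\big[\gamma_Y(n/N)-w_X(p)\big].\tag{3}$$

## 6 Capacity Pre-log

### 6.1 Achievable Pre-log

**Theorem 2.** *For all $M$, $N$ and $\mu$,*
$$\underline\Pi\ \ge\ \Pi_0:=\max_{1\le m\le\min(M,N)}\min\{m,\ N(1-m\mu)\}.$$

Intuitively, $m$ streams create $m$ unknown symbols and $Nm\mu$ unknown channel parameters per time step. The receiver has $N$ equations with which to recover them jointly.

### 6.2 Converse for All Bandwidths

Multiplying the output by an auxiliary GP of bandwidth $n/N$ widens the fading band from $p$ to $p+n/N$. Concavity of the information gain then turns (3) into a converse.

**Theorem 3.** *For all $M$, $N$ and $\mu$,*
$$\overline\Pi\ \le\ \min\Big\{M,\ N(1-\mu),\ \frac N{1+N\mu}\Big\}\ <\ \Pi_0+1 .$$
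*If $M\le2$, then $\Pi=\Pi_0$.*

### 6.3 Exact Pre-log for Slow Fading

**Theorem 4.** *If $N\le M$ and $\mu\le1/(MN)$, then $\Pi=N(1-N\mu)$. If $N>M$ and $\mu\le1/M-1/N$, then $\Pi=M$. These two cases include every $M,N$ with $\mu\le1/(MN)$.*

The first statement rests on Cramer's rule. An input that lowers the learning cost satisfies many approximate linear relations. Cramer's rule converts them into relations among the outputs, and Theorem 1 shows that the resulting loss of entropy cancels the saving.

## 7 Comparison and Discussion

The table evaluates the bounds at $\mu=0.05$.

| $(M,N)$ | Range from (1) | Pre-log by Theorems 2–4 |
|---|---|---|
| $(1,2)$ | $[0.95,\ 1]$ | $1$ |
| $(2,2)$ | $[1.8,\ 1.9]$ | $1.8$ |
| $(4,4)$ | $[3.2,\ 3.8]$ | $3.2$ |
| $(4,5)$ | $[3.2,\ 4]$ | $4$ |
| $(20,20)$ | $[5,\ 19]$ | $10$ |

For $M=N\ge2$, the pre-log equals the pilot value $N(1-N\mu)$ if and only if $\mu\le1/N^2$. Above this threshold, the choice $m=N-1$ in Theorem 2 is strictly better.

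No number of antennas raises the pre-log above $1/\mu$, while enough antennas achieve $\lceil1/\mu\rceil-1$. The pilot bound never exceeds $1/(4\mu)$.

## 8 Conclusions

Decomposed feedback converts the entropy of a channel output into the information gain of a GP regression problem. This determines the stationary MIMO pre-log for slow fading with any numbers of antennas, and for every bandwidth with at most two transmit antennas. For $M\ge3$ and intermediate bandwidths, our bounds differ by less than one, and we have not determined the exact value in general.

## 9 Appendix

We use Jacobi's identity: for a positive definite $Q$ and a subspace $\mathcal V$,
$$\det(Q|_{\mathcal V})=\det Q\cdot\det(Q^{-1}|_{\mathcal V^\perp}).\tag{4}$$

*Proof of Proposition 1.* Let $K^\circ$ be the original Toeplitz covariance. Both $K$ and $K^\circ$ are linear in $f$, with trace norm at most $n\|f\|_{L^1}$. (For a general symbol, $K$ sums over all $n$ frequencies.) For a fixed trigonometric monomial, they differ in boundedly many entries and by a factor $1+O(1/n)$. Approximating $f$ in $L^1$ by trigonometric polynomials gives $\|K-K^\circ\|_1=o(n)$.

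Couple the two fadings by applying $K^{1/2}$ and $(K^\circ)^{1/2}$ to the same white vectors. The Powers–Størmer inequality states that $\|K^{1/2}-(K^\circ)^{1/2}\|_F^2\le\|K-K^\circ\|_1$. So for fixed $\rho$, the noiseless outputs satisfy $\mathbb E\|U-U^\circ\|^2=o(n)$, uniformly over inputs.

By [8, Propositions 1 and 2], for independent standard noise $Z$ in dimension $D$,
$$|\mathsf h(U+Z)-\mathsf h(U^\circ+Z)|\le C\big(D+\mathbb E\|U\|^2+\mathbb E\|U^\circ\|^2\big)^{1/2}\big(\mathbb E\|U-U^\circ\|^2\big)^{1/2},$$
where $C$ is an absolute constant. Hence both $\mathsf h(Y)$ and $\mathsf h(Y|X)$ change by $o(n)$. ∎

*Proof of Lemma 1.* Add to the decomposed feedback the noises $\xi_t$ at the same times. By independence, this does not change the posterior. The aggregated feedback is now a linear function of the observations, and further Gaussian conditioning decreases covariance. ∎

*Proof of Lemma 2.* Part 1 is the matrix determinant lemma, and part 3 follows from the definition.

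For part 2, the increment is $\log\det S_k$, where the Schur complement $S_k$ satisfies
$$v^*S_kv=\min\{Q_A(ve_k+b):b\in\mathcal P_k^J\}\ge\|v\|^2 .$$
This is monotone in $Q_A$. Multiplication by $z_t$ preserves $Q_A$ and maps $ve_k+\mathcal P_k^J$ into $ve_{k+1}+\mathcal P_{k+1}^J$. Thus $S_{k+1}\preceq S_k$. ∎

*Proof of Proposition 2.* Let $D_j=\mathrm{diag}(x_j(t))$. Then
$$\mathsf h(Y|X=x)=Nn\log(\pi e)+N\Gamma(x),\qquad\Gamma(x)=\log\det\Big(I+\rho\sum_jD_jKD_j^*\Big).$$
With $m$ active antennas, $\sum_jD_jKD_j^*$ has rank at most $mp$ and trace at most $n$. So $\Gamma(x)\le mp\log(1+\rho/\mu)$, which proves the second claim.

For $0<\eta<1$, let $B_\eta=\{a<p:f_a<\eta\}$. The step functions with values $f_a$ converge to $f$ in $L^1$, and $f>0$ almost everywhere on $[0,\mu]$. Therefore
$$\lim_{\eta\to0}\limsup_n|B_\eta|/n=0.\tag{5}$$
Let $P'$ project onto the frequencies in $B_\eta$, so that $P_p\preceq\eta^{-1}K+P'$. The matrix $\sum_jD_jP'D_j^*$ has rank at most $M|B_\eta|$ and norm at most one. Subadditivity of $\log\det(I+\cdot)$ gives
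$$w_x(p)\le\Gamma(x)+n\log(1/\eta)+M|B_\eta|\log(1+\rho).$$
The first claim now follows from (5). ∎

*Proof of Proposition 3.* Let $\boldsymbol\Sigma$ be the joint covariance of $(b(t))_{t\in R}$ given aggregated feedback on $A$. Its determinant is the product of the determinants of the successive conditional covariances under *decomposed* feedback on $R$. Lemma 1 therefore gives
$$\prod_{t\in R}\det\Sigma_t\ge\det\boldsymbol\Sigma .$$

Let $E$ evaluate elements of $\mathcal P_k^J$ on $R$, and let $\mathcal N=\ker E$. The principal submatrix of $P_q$ on $R$ is $L^{-1}I$, so $EE^*\succeq L^{-1}I$. By (4),
$$\det\boldsymbol\Sigma=\det(EE^*)\,\det(Q_A|_{\mathcal N})\,e^{-\gamma_g(A,k)} .\tag{6}$$

If $R=R_a$, the points $z_t$ with $t\in R$ are the roots of $\chi(z)=z^q-e^{2\pi ia/L}$. Thus multiplication by $\chi$ is an operator $T$ from $\mathcal P_{k-q}^J$ onto $\mathcal N$. Since $\|T\|\le2$, the projection onto $\mathcal N$ dominates $TT^*/4$. Also, $|\chi(z_t)|\ge2\sin(\pi/L)\ge2/L$ for $t\in A$.

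Let $\Phi b=(g_t^\top b(t))_{t\in A}$, and let $\Phi_0$ be its restriction to $\mathcal P_{k-q}^J$. Then
$$\det(Q_A|_{\mathcal N})\ge\det\big(I+\tfrac14T^*\Phi^*\Phi T\big)\ge\det\big(I+L^{-2}\Phi_0^*\Phi_0\big)\ge L^{-2n}e^{\gamma_g(A,k-q)},$$
because $\Phi_0$ has rank at most $n$. Substituting into (6) completes the proof. ∎

## 10 Proof of Theorem 1

Put $\Lambda=\log(1+P)$. By Gibbs' inequality, $\mathsf h(Y)$ is at most the expected logarithmic loss of any predictor. For $N=1$, predict each $Y_t$ with density proportional to $(1+|y|^2)^{-1-1/\ell}$, and apply Lemma 2(3).

For $N\ge2$, use Algorithm 1. Its bandwidths are at most $n$, since $\ell^2+\ell\le L$. Define
$$V(i,j)=\mathbb E\gamma_Y(R_1\cup\dots\cup R_{Ni},\,jq),\qquad0\le i\le\ell^2,\quad0\le j\le L,$$
$$\Delta(i,j)=V(i,j)-V(i-1,j)-V(i,j-1)+V(i-1,j-1).$$
By Lemma 2, every $\Delta(i,j)$ is nonnegative, and their sum is $V(\ell^2,L)\le n\Lambda$. So we can choose the offset $s\le\ell$ with
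$$\sum_i\Delta(i,i+s)\le n\Lambda/\ell.$$

Consider the $i$th group of $N$ residue classes. It uses bandwidth $jq$, where $j=i+s$. Its expected loss has two main parts.

- By Lemma 2(1), the terms $N\log(1+Y_t^\top\Sigma_t\bar Y_t)$ contribute $N[V(i,j)-V(i-1,j)]$.
- By Proposition 3 and the monotonicity in Lemma 2(2), the terms $-\log\det\Sigma_t$ contribute at most $N[V(i,j)-V(i,j-1)]+C_{N,\ell}\,n$.

The two brackets add up to $V(i,j)-V(i-1,j-1)+\Delta(i,j)$. The extra exponent $1/L$ costs at most $n\Lambda/L$ over all times, because $\Sigma_t\preceq I$. Summing over $i$ and enlarging the constant,
$$\mathsf h(Y)\le NV(\ell^2,\ell^2+s)+(N+1)n\Lambda/\ell+C_{N,\ell}\,n.$$

By Lemma 2 and Jensen's inequality, each unit of bandwidth adds at most $N\Lambda$ to the expected information gain. Since $\ell^2q=n/N$ and $sq\le n/(N\ell)$,
$$V(\ell^2,\ell^2+s)\le\mathbb E\gamma_Y(n/N)+n\Lambda/\ell .\qquad∎$$

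## 11 Proof of Theorem 2

**Lemma 3.** *Let $F:\mathbb C^D\to\mathbb C^{D'}$ be a polynomial map of degree at most two, with Jacobian matrix $F'$. Let $\Theta$ have finite entropy and second moment, and let $Y=F(\Theta)+Z$ with independent standard noise. Then*
$$\mathsf h(Y)\ge\mathbb E\log\det\big(I+F'(\Theta)F'(\Theta)^*\big)+\mathsf h(\Theta)-\mathbb E\|\Theta\|^2-D\log(4\pi).$$

*Proof.* By Cauchy–Binet, $\det(I+F'F'^*)$ is the sum of the squared moduli of all square minors of $F'$, including the empty one. There are at most $2^{D+D'}$ of them.

Take a minor with rows $S'$ and columns $S$, and fix the variables outside $S$. Its squared modulus is the real Jacobian of $\theta_S\mapsto F_{S'}(\theta)$. By Bézout's theorem, each value of this map has at most $2^{|S|}$ nonsingular preimages. The area formula therefore gives, for every $y$,
$$\int|\det F'_{S',S}(\theta)|^2\,e^{-\|y_{S'}-F_{S'}(\theta)\|^2-\|\theta_{S^c}\|^2}\,d\theta\le(2\pi)^D .$$
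Summing over the minors,
$$\int\det(I+F'F'^*)\,e^{-\|y-F(\theta)\|^2-\|\theta\|^2}\,d\theta\le2^{D'}(4\pi)^D .$$
Use this integrand in Gibbs' inequality for $\Theta$ given $Y=y$:
$$\mathsf h(\Theta|Y)\le D'\log(2e)+D\log(4\pi)+\mathbb E\|\Theta\|^2-\mathbb E\log\det(I+F'F'^*).$$
Finally, $\mathsf h(Y)=\mathsf h(\Theta)+D'\log(\pi e)-\mathsf h(\Theta|Y)$. ∎

*Proof of Theorem 2.* Use $m$ antennas, with indices $0\le j<m$ and $0\le r<N$. Fix a rational $\kappa>0$ such that $(N-m)\kappa<\mu$ and $mN\kappa\le1$, and put $q=\kappa n$. Take the input
$$x_j(t)=\frac{x^0_j(t)+\zeta_j(t)}{2\sqrt m},\qquad x_j^0(t)=z_t^{jNq},$$
where the $\zeta_j(t)$ are independent and uniform on the unit disc.

Apply Lemma 3, with $\Theta$ consisting of the inputs and the standardized Fourier coefficients of the fading. We obtain $\mathsf h(Y)\ge\mathbb E\Psi(H,x)-Cn$, where
$$\Psi(H,x)=\log\det\Big(I+\rho\,I_N\otimes\sum_jD_jKD_j^*+\rho\bigoplus_tH_tH_t^*\Big).$$
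We first evaluate $\Psi$ at one convenient channel, and then compare the random channel with it.

**Step 1: a convenient channel.** Choose an $N\times m$ matrix $W$, supported on $0\le r-j\le N-m$, in which any $m$ rows are independent. A generic choice works: rows $r_0<\dots<r_{m-1}$ satisfy $0\le r_j-j\le N-m$, so their minor is a nonzero polynomial in the entries. Set $H^0_{rj}(t)=W_{rj}z_t^{(r-j)q}$.

Multiply output $r$ by $z_t^{-rq}$ and take Fourier transforms. The matrix in $\Psi(H^0,x^0)$ splits into the blocks
$$I+\rho WW^*+\rho\,\mathrm{diag}_r\Big(\sum_jf_{k+rq-jNq}\Big),\qquad k\in\mathbb Z_n .$$
For $0<\eta<1$, define
$$\Omega=\{jNq+a:\ j<m,\ 0\le a<(N-m)q,\ a\notin B_\eta\},\qquad I_k=\{r:k+rq\in\Omega\}.$$

The set $\Omega$ lies in arcs of length $(N-m)q$ separated by gaps of length at least $mq$. A progression of $N$ points with step $q$ either meets at most one arc or crosses a whole gap. In both cases $|I_k|\le N-m$.

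Consequently, $WW^*$ plus the coordinate projection onto $I_k$ has rank $m+|I_k|$. Only finitely many such matrices occur, so their nonzero eigenvalues are bounded below. Since $\sum_k|I_k|=N|\Omega|$,
$$\Psi(H^0,x^0)\ge\big(mn+Nm(N-m)q-Nm|B_\eta|\big)\log\rho-C_\eta n.\tag{7}$$

**Step 2: comparison.** Let $\mathcal K$ be the set of $0\le k<p-(N-m)q$ such that $f_{k+aq}\ge\eta$ for all $0\le a\le N-m$. By (5), $|\mathcal K|/n$ is bounded below for small $\eta$ and large $n$.

Let $\phi$ be a standard Gaussian element of $\mathrm{span}\{e_k:k\in\mathcal K\}$. Put $H'_t=\sigma\phi(t)H_t^0$, where $\sigma^2=\eta/\|W\|_F^2$. In Fourier coordinates, the covariance of $H'$ has norm $\eta$ and is supported on coordinates where $H$ has variance at least $\eta$. So we can write $H=H'+H''$ with independent circularly symmetric Gaussian summands.

By Cauchy–Binet, $\Psi$ is the logarithm of a sum of squared moduli of polynomials, and is therefore plurisubharmonic. The law of $(H'',\zeta)$ is invariant under a common phase rotation. Averaging over this phase gives
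$$\mathbb E\Psi(H,x)\ge\mathbb E\Psi\big(H',x^0/(2\sqrt m)\big).$$

Multiplying one column of $F'$ by $\theta$ multiplies $\det(I+F'F'^*)$ by at least $\min(1,|\theta|^2)$. Hence the right side is at least
$$\Psi(H^0,x^0)+m\sum_t\mathbb E\log\min(1,\sigma^2|\phi(t)|^2)-Cn.$$
Each $\phi(t)$ is Gaussian with variance $|\mathcal K|/n$, so the sum is at least $-C_{\eta,\kappa}\,n$.

Combine this with (7) and Proposition 2. Letting $n\to\infty$, then $\rho\to\infty$, and then $\eta\to0$, we obtain
$$\underline\Pi\ge m+Nm(N-m)\kappa-Nm\mu.$$
The supremum over admissible $\kappa$ is $\min\{m,N(1-m\mu)\}$. ∎

## 12 Proof of Theorem 3

Put $k=n/N$ and $p'=\min(n,p+k)$. The entrywise product $K\circ P_k$ is diagonal in the Fourier basis. Its eigenvalues are at most $\frac1n\sum_af_a=1$, and they vanish outside the first $p'$ frequencies. Thus $K\circ P_k\preceq P_{p'}$.

Applying Jensen's inequality to (2), with $D_j=\mathrm{diag}(x_j(t))$,
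$$\mathbb E[\gamma_Y(k)\mid X=x]\le\log\det\Big(2I+N\rho\sum_jD_j(K\circ P_k)D_j^*\Big)\le w_x(p')+n\log(2N).$$
By (3),
$$I(X;Y)\lesssim N\,\mathbb E[w_X(p')-w_X(p)].\tag{8}$$
Let $\lambda=\log(1+\rho)$. By Lemma 2, the difference in (8) is at most $(p'-p)M\lambda$. By concavity, it is also at most $(1-p/p')n\lambda$. These two estimates give the stated upper bound.

For the size of the gap, let $u=\min\{M,N/(1+N\mu)\}$. If $u\ge1$, then $m=\lfloor u\rfloor$ satisfies $m\le N(1-m\mu)$, so $\Pi_0\ge m>u-1$. If $u<1$, it suffices that $\Pi_0>0$.

The bounds already agree when $M=1$ or $N=1$, so let $M=2$ and $N\ge2$. By Lemma 2(2), in bounding (8) we may assume that every $\|x_t\|=1$. The form $Q$ then has $2\times2$ blocks $Q_t=I+\rho\bar x_tx_t^\top$, which satisfy
$$\det Q_t=1+\rho,\qquad(1+\rho)Q_t^{-1}=O\bar Q_tO^\top,\qquad O=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
The antiunitary map $b(t)\mapsto z_t^{-1}O\overline{b(t)}$ sends $\mathcal P_a^2$ onto $(\mathcal P_{n-a}^2)^\perp$, and carries $Q$ to $(1+\rho)Q^{-1}$. By (4),
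$$w_x(n-a)-w_x(a)=(n-2a)\lambda .$$
Together with concavity, this shows that every increment of $w_x$ beyond $n/2$ is at most $\lambda$. There are two cases.

- If $p'\le n-p$, the difference in (8) is at most $(n-2p)\lambda$.
- Otherwise it is at most $(p'-p)\lambda\le n\lambda/N$. This is immediate for $p\ge n/2$, and follows by splitting at $n-p$ for $p<n/2$.

Thus $\overline\Pi\le\max\{1,N(1-2\mu)\}$. Combined with $\overline\Pi\le\min\{2,N(1-\mu)\}$, this gives $\overline\Pi\le\Pi_0$. ∎

## 13 Proof of Theorem 4

The case $N>M$ follows from Theorem 2 with $m=M$ and Theorem 3. So assume $N\le M$ and $\mu\le1/(MN)$. Theorem 2 with $m=N$ gives the lower bound.

For the upper bound, fix an input $x$ and consider two forms:

- $\sum_t|x_t^\top a(t)|^2$ on $\mathcal P_p^M$, with eigenvalues $\alpha_1,\dots,\alpha_{Mp}$;
- $\rho^{-1}\sum_t|Y_t^\top b(t)|^2$ on $\mathcal P_{n/N}^N$, with eigenvalues $\beta_1,\dots,\beta_n$.

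Let $r_x(\tau)$ and $r_Y(\tau)$ count their respective eigenvalues above $\tau$.

**Lemma 4.** *For every $\varepsilon\in(0,1)$ there is $C=C(\varepsilon,M,N)$ such that, for all $\tau\in[1/\rho,1]$,*
$$\mathbb E\,r_Y(C\tau)\le r_x(\tau)+n-Np+(3M+1)\varepsilon n .$$

*Proof.* Let $\mathcal S$ be the span of the eigenvectors with $\alpha_i\le\tau$, so that $\dim\mathcal S=Mp-r_x(\tau)$. For a subspace $\mathcal U\subseteq\mathcal S$ with orthonormal basis $(a_i)$, put $\Sigma_t^{\mathcal U}=\sum_ia_i(t)a_i(t)^*$. Then
$$\Sigma_t^{\mathcal U}\preceq\Sigma_t^{\mathcal S}\preceq\tfrac pnI,\qquad\sum_t\operatorname{tr}\Sigma_t^{\mathcal U}=\dim\mathcal U .$$

Put $d=M-N$. Draw $d$ standard Gaussian elements of $\mathcal S$, independently of each other and of the channel. Let $U_t$ be the $M\times d$ matrix of their values at $t$, and form the square matrix $G_t=[H_t^\top\ \ U_t]$.

Let $T_t$ be the first $N$ rows of the adjugate of $G_t$, and let $T'_t$ be the remaining rows. Cramer's rule gives
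$$H_t^\top T_t+U_tT_t'=(\det G_t)I.$$
Define $(Ta)(t)=T_ta(t)$ for $a\in\mathcal S$. Its degree in $z_t$ is at most $M(p-1)<n/N$, so $Ta\in\mathcal P_{n/N}^N$.

**Step 1: the images are approximate relations for $Y$.** Define
$$(Fa)(t):=\rho^{-1/2}Y_t^\top T_ta(t)=(\det G_t)\,x_t^\top a(t)-x_t^\top U_tT_t'a(t)+\rho^{-1/2}Z_t^\top T_ta(t).$$
Let $\theta_t=x_t^\top\Sigma_t^{\mathcal S}\bar x_t$, so that $\sum_t\theta_t\le\tau Mn$. The entries of $x_t^\top U_t$ are Gaussian with variance $\theta_t$, and those of $G_t$ are Gaussian with variance at most one. By Cauchy–Schwarz,
$$\mathbb E\|F\|_F^2\le C_M\sum_t(\theta_t+\rho^{-1})\le C_0\tau n .$$
Let $\mathcal U'$ be the span of the right singular vectors of $F$ with squared singular value above $C_0\tau/\varepsilon$. Then $\mathbb E\dim\mathcal U'\le\varepsilon n$.

**Step 2: $T$ loses at most about $dp$ dimensions.** Call $t$ *good* if $\Sigma_t^{\mathcal S}$ has at least $d$ eigenvalues that are at least $\varepsilon$. At a good time, $G_t$ is almost surely invertible.

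The covariances $0\preceq\Sigma\preceq I$ with this property form a compact set. On this set, $\Pr\{s_{\min}(\operatorname{adj}G_t)\le\eta\}$ is upper semicontinuous in $\Sigma$ and decreases to zero as $\eta\downarrow0$. By Dini's theorem, some $\eta=\eta(\varepsilon,M,N)>0$ makes this probability at most $\varepsilon$ at every good time.

Let $\mathcal U\subseteq\mathcal S$ be the span of the right singular vectors of $T$ with squared singular value below $\varepsilon\eta^2$, including the kernel. We bound $\operatorname{tr}\Sigma_t^{\mathcal U}$ in three cases.

- If $t$ is not good, the trace is at most $dp/n+M\varepsilon$.
- If $t$ is good and $s_{\min}(\operatorname{adj}G_t)>\eta$, then $T_t$ has a $d$-dimensional kernel and $N$ singular values at least $\eta$. So the trace is at most $dp/n+\eta^{-2}\operatorname{tr}(T_t\Sigma_t^{\mathcal U}T_t^*)$.
- At the remaining times, whose expected number is at most $\varepsilon n$, the trace is at most $M$.

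Since $\sum_t\operatorname{tr}(T_t\Sigma_t^{\mathcal U}T_t^*)=\|T|_{\mathcal U}\|_F^2\le\varepsilon\eta^2Mn$, summing over $t$ gives
$$\mathbb E\dim\mathcal U\le dp+3M\varepsilon n.$$

**Step 3: counting.** On $\mathcal S\cap\mathcal U^\perp\cap\mathcal U'^\perp$, the map $T$ is injective and $\|Fa\|^2\le C\tau\|Ta\|^2$, where $C=C_0/(\varepsilon\eta)^2$. By the min–max principle,
$$n-r_Y(C\tau)\ge Mp-r_x(\tau)-\dim\mathcal U-\dim\mathcal U' .$$
Taking expectations proves the lemma. ∎

*Proof of Theorem 4.* For $\alpha,\beta\ge0$, direct evaluation of the integrals shows that
$$\int_{1/\rho}^1\mathbf 1\{\alpha>\tau\}\frac{d\tau}\tau\le\log(1+\rho\alpha),$$
$$\log(1+\rho\beta)\le\int_{1/\rho}^1\mathbf 1\{\beta>C\tau\}\frac{d\tau}\tau+\log(1+C+\beta).$$
Moreover, $\mathbb E\sum_i\beta_i=(N\rho)^{-1}\sum_t\mathbb E\|Y_t\|^2\le2n$.

Sum these inequalities over the eigenvalues, and apply Lemma 4 and Jensen's inequality:
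$$\mathbb E[\gamma_Y(n/N)\mid X=x]\le w_x(p)+\big(n-Np+(3M+1)\varepsilon n\big)\log\rho+n\log(3+C).$$
Substituting into (3) gives $I(X;Y)\lesssim N(n-Np)\log\rho$. Therefore $\overline\Pi\le N(1-N\mu)$. ∎
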